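# Undecidable Inference with Heavy Tails in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bickson and Guestrin recover the laws of independent sources from the stable marginals of a linear model $Y=AX+Z$. Their iterative algorithm converges when two spectral radii are below 1. Their formulas require stable noise, although their model makes sense for any distributions.

We show how far this result extends to other noise. Below radius 1 the sources, if they exist, can still be computed. At radius exactly 1 they cannot be computed by any method. We construct an invertible rational matrix, with stable observations and a single three-valued noise variable, for which sources exist but every solution is noncomputable.

Whether sources exist is undecidable at every positive radius. This holds for matrices of bounded size, arbitrarily close to the identity, with one biased coin as the only noise. With several coins it holds for symmetric positive definite matrices whose graph is a tree.

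## 1 Introduction

Measurements in a communication network are often weighted sums of independent, heavy-tailed flows. An operator can fit a distribution to each measurement and would like to deduce the distribution of each flow. Bickson and Guestrin [3] introduced the linear characteristic model (LCM) for this task, working with characteristic functions (cfs) in place of densities.

When all variables are $\alpha$-stable, the task reduces to three linear systems [3, Thm. 4.3]. Write $A=I-R$, with unit diagonal. The Stable-Jacobi algorithm solves these systems when
$$\rho(|R|^\alpha)<1\qquad\text{and}\qquad \rho(R)<1,$$
where $\rho$ is the spectral radius and $|R|^\alpha$ is taken entrywise [3, Thm. 4.5]. These formulas use the marginal laws of the $Y_i$, not an observed value of $Y$. We study the same law-recovery problem, which differs from Bayesian conditioning.

Every random variable has a cf, so one might expect a general inference procedure for LCMs, at some extra cost. We prove that none exists, even if all observations remain stable and only the noise changes. Our results are as follows.

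- **The convergence radius is the boundary of computability.** Below 1, a Jacobi iteration recovers the sources under any known noise (Theorem 4.2). When both radii equal 1, one noise variable can make every solution noncomputable. If the solution is unique, its complexity has no computable bound (Theorem 4.4).
- **No spectral condition makes the model checkable.** However small the radii are, it is undecidable whether the iteration's limit consists of probability laws, even on trees (Theorem 4.3). With symmetric stable laws only, existence of sources is a linear program (Theorem 4.1).
- **Ordinary impulsive noise suffices.** Undecidability holds for Bernoulli–Gaussian noise with symmetric observations. It also holds for every nondegenerate finitely supported noise law that is compatible with a stable observation at all.

### 1.1 Related work

Three lines of work are close to ours.

The first is network tomography. Chen, Cao and Bu [4] prove identifiability from the joint law of $Y$ by solving linear equations for log-cfs. Their matrices have entries 0 and 1, so each frequency is treated separately. General weights couple different frequencies, as in Linnik's characterization problems [5], and our constructions exploit this coupling. We expand solutions over walks, as Malioutov, Johnson and Willsky [11] do for Gaussian models.

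The second is the factorization of probability laws [9, 10]. It is classical that non-Gaussian stable laws have factors that are not infinitely divisible, and that complex zeros restrict the factors of an entire cf. The geometric-series inversion in Proposition 2.2 is also standard; compare [8]. The closest computational lower bound we know is due to Bausch and Cubitt [2]: deciding whether a finite distribution is decomposable is NP-complete. We know of no earlier undecidability result for recovering independent sources from linear marginals.

The third is noncomputability in probability. Ackerman, Freer and Roy [1] construct a computable joint law with a noncomputable conditional law. Li [7], and Kühne and Yashfe [6], prove that conditional independence implication is undecidable. Those results use joint laws with intricate dependence. Here the unknown is a product law and the observation map is linear.

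We borrow two standard ideas from logic. One is the passage from Hilbert's tenth problem [12] to coefficients of rational series [15]. The other is the use of inseparable sets to exclude all computable solutions, as in [13].

## 2 Stable laws and impulsive noise

Throughout, $\alpha\in(0,2)$ is rational and $\mathbb N$ contains 0. Fix a nondegenerate strictly $\alpha$-stable law. Its cf is $e^{\sigma(t)}$, where $\sigma(at)=a^\alpha\sigma(t)$ for $a>0$. Let $\mathcal S_g$ be the law with cf $e^{g\sigma}$, so $g$ plays the role of $\gamma^\alpha$ in [3]. The main examples are:

- the *symmetric* case $\sigma(t)=-|t|^\alpha$, which includes the Cauchy law;
- the *Lévy* case $\sigma(t)=-|t|^{1/2}(1-\mathrm i\operatorname{sign}t)$, used for network flows in [3].

**Definition 2.1 (Admissible noise).** A law $\zeta$ with cf $\chi$ is *admissible* if:

- **(N1)** $\chi\omega=e^{h_0\sigma}$ for some cf $\omega$ and some integer $h_0\ge1$;
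- **(N2)** $\chi$ extends to an entire function with a zero $z_0$ whose ray $\{az_0:a>0\}$ contains only finitely many zeros.

Condition (N1) says only that the noise can be an independent summand of some $\mathcal S_g$.

**Proposition 2.2.**

a) Let $\zeta=(1-p)\delta_0+p\nu$, where $0<p<1/2$ and $\int e^{c|y|}\,d\nu(y)<\infty$ for some $c>0$. Then (N1) holds in the symmetric case. It holds in the Lévy case if $\nu$ is supported on $[0,\infty)$.

b) Every nondegenerate finitely supported law satisfying (N1) satisfies (N2). The Bernoulli–Gaussian law $(1-p)\delta_0+p\,\mathcal N(0,1)$ satisfies (N2) for $0<p<1/2$.

For $\alpha=2$ there is no admissible noise, since every summand of a Gaussian is Gaussian by Cramér's theorem.

## 3 Source recovery in linear characteristic models

**Definition 3.1 (Model and solution).** A *model* consists of a rational $n\times n$ matrix $A=I-R$ with unit diagonal, a positive rational vector $g$, and the laws of independent noise variables $Z_1,\dots,Z_n$. Row $i$ is *noisy* if $Z_i$ is not identically zero.

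A *solution* is a list of laws for independent sources $X_1,\dots,X_n$, independent of $Z$, such that
$$Y_i=\sum_jA_{ij}X_j+Z_i\sim\mathcal S_{g_i}\qquad\text{for every } i.$$
Point masses are allowed. A model is *consistent* if it has a solution.

Stable cfs have no real zeros. Hence in a solution the cfs of $X_i$ and $Z_i$ have continuous logarithms $\psi_i$ and $\lambda_i$ vanishing at 0, and
$$\sum_j\psi_j(A_{ij}t)=g_i\sigma(t)-\lambda_i(t).\tag{1}$$
Conversely, functions satisfying (1) give a solution exactly when every $e^{\psi_j}$ is a cf.

Adding an independent $\mathcal S_u$ variable to $Z_i$, and adding $u$ to $g_i$, leaves (1) unchanged. All our results therefore allow additional stable noise in every row.

### 3.1 Dilation series

Fix an admissible $\zeta$ and put $\lambda=\log\chi$ on the real line. Solving (1) produces integer combinations of dilates of $\lambda$.

**Definition 3.2 (Series).** A *series* is a formal sum $F=\sum_{0<a\le1}c_a[a]$ with $c_a\in\mathbb Z$ and
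$$\|F\|=\sum_a|c_a|\,a^{\alpha/2}<\infty.$$
We multiply by the rule $[a][b]=[ab]$, write $F\ge0$ if all $c_a\ge0$, and put $(F\lambda)(t)=\sum_ac_a\lambda(at)$. A multiplicative group $\Gamma\subseteq(0,\infty)$ is *separating* if $\chi(az_0)\ne0$ for all $a\in\Gamma\setminus\{1\}$.

**Theorem 3.3.** Let $F$ be a series.

a) If $h\ge h_0\|F\|$, then $\exp(h\sigma+F\lambda)$ is a cf.

b) If $F$ is supported on a separating group, then $\exp(F\lambda)$ is a cf if and only if $F\ge0$.

A source with a large stable component can therefore store a series with arbitrary signs. A source with no stable component checks infinitely many signs at once. Our constructions use the first kind for arithmetic and the second kind to test the result. All proofs appear in the supplementary material.

## 4 Main result: the limits of inference in LCM

### 4.1 What can be computed

Two elementary positive results provide the comparison for our lower bounds.

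**Theorem 4.1.** In the symmetric case, a model without noisy rows is consistent if and only if $|A|^\alpha h=g$ has a solution $h\ge0$. In that case $X_j\sim\mathcal S_{h_j}$ solves the model.

**Theorem 4.2.** Let $A$ be invertible with $\rho(|R|^\alpha)<1$, and let the noise laws be arbitrary. Then the model has at most one solution. If it has one, the iteration
$$\psi_i(t)\leftarrow g_i\sigma(t)-\lambda_i(t)-\sum_{j\ne i}\psi_j(A_{ij}t),$$
started at zero, converges to it geometrically, uniformly on bounded intervals. For $\alpha>1$ the iteration is run on centered variables, and the means are $EX=-A^{-1}EZ$.

In particular, Theorem 4.2 applies under the two conditions of [3].

### 4.2 Consistency is undecidable near the identity

**Theorem 4.3.** There is an absolute constant $n_0$ with the following property. Fix any $\sigma$, any admissible $\zeta$ and any $0<\varepsilon\le1/2$. Consider models of size at most $n_0$ in which every noisy row has noise law $\zeta$, the matrix $A$ is nonnegative, and
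$$\sum_{j\ne i}A_{ij}^{\alpha/2}\le\varepsilon\qquad\text{for every } i.\tag{2}$$
Consistency is undecidable in each of the following subclasses:

a) models with exactly one noisy row;

b) models in which $A$ is symmetric and positive definite and its graph is a tree.

Condition (2) gives $\rho(|R|^\alpha)\le\varepsilon$ and $\rho(R)\le\rho(|R|)\le\varepsilon$. The matrices in (b) thus meet the invertibility, tree and convergence hypotheses of [3] simultaneously.

With Proposition 2.2 we obtain a dichotomy for every nondegenerate finitely supported noise law. Either no model containing it is consistent, or consistency is undecidable. In the symmetric and Lévy cases the second alternative includes a Bernoulli($p$) variable with arbitrarily small $p>0$.

### 4.3 Inference is noncomputable at radius one

Now suppose consistency is promised. The next theorem shows that the strict inequality in Theorem 4.2 cannot be relaxed, whatever algorithm is used.

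**Theorem 4.4.** Let $\sigma(t)=-|t|^\alpha$ and $\zeta=(2\delta_{-1}+5\delta_0+2\delta_1)/9$. Consider consistent models with invertible $A$, a single noisy row with noise $\xi\sim\zeta$, and
$$\rho(|R|^\alpha)=\rho(R)=1.$$

a) There is one such model in which, for every solution, $X_1$ is symmetric, $|X_1|\le1$, and $\operatorname{Var}X_1$ is a noncomputable real number. Hence the cf of $X_1$ is noncomputable.

b) For every computable function $T$ there is such a model with a unique solution, for which no algorithm computes $\operatorname{Var}X_1$ to $m$ bits in $T(m)$ steps for all $m$.

c) There are a rational $\tau>0$ and a computable sequence of such models, all of one size, in which every solution has $X_1=0$ or $X_1\sim\tau\xi$. No algorithm can name, for each model in the sequence, an alternative that occurs in some solution.

Part (c) shows that the obstruction remains when only one bit of output is requested.

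## 5 Example: four Lévy flows

The mechanism is visible in a small model. Take the Lévy case, $Z_1\sim\text{Bernoulli}(1/3)$, no other noise, and a rational $\theta\in(0,1]$. Let
$$A=\begin{pmatrix}1&0&0&0\\ 1/4&1&0&0\\ 1/4&\theta&1&1/4\\ 0&0&1/4&1\end{pmatrix},\qquad g=(2,1,2,2).$$
Here $\rho(|R|^{1/2})=1/2$ and $\rho(R)=1/4$. Without the coin, $\psi=(2\sigma,0,0,2\sigma)$ is a solution for every $\theta$.

With the coin, Lemmas 7.1 and 7.2 below leave only the candidate
$$\psi_1=2\sigma-\lambda,\qquad \psi_2=[\tfrac14]\lambda,\qquad \psi_3=F\lambda,\qquad \psi_4=2\sigma-[\tfrac14]F\lambda,$$
where
$$F=[\tfrac14]\,([1]-[\theta])\sum_{k\ge0}[16^{-k}].$$
The zeros of $\chi(z)=(2+e^{\mathrm iz})/3$ lie on the line $\operatorname{Im}z=-\log2$, so all of $(0,\infty)$ is separating. Theorem 3.3(b) requires $F\ge0$, which holds exactly when $\theta=16^{-m}$ for some $m\in\mathbb N$. In that case $\|[\frac14]F\|\le1$, and Theorem 3.3(a) applies to $\psi_1$ and $\psi_4$ with $h_0=2$ (Section 7.1).

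So this model is consistent precisely for $\theta\in\{1,\frac1{16},\frac1{256},\dots\}$. In the proof of Theorem 4.3, a larger model accepts the $N$-th term of a geometric sequence precisely when the $N$-th Turing machine never halts.

## 6 Conclusion and future work

The convergence condition of [3] was derived for one algorithm and one family of laws. Once non-stable noise is allowed, its constant 1 is the exact threshold for computing sources by any algorithm. Checking that the sources exist is undecidable even far below this threshold.

Our results concern exact data. The constant $n_0$ comes from a Diophantine description of the halting problem, and we have not tried to make it small. We leave open the least size at which undecidability begins and the complexity of testing consistency up to a given tolerance. We also leave open whether consistency is decidable when all given laws are geometric stable, an extension suggested in [3].

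## 7 Supplementary material

Besides Lévy's continuity theorem and Hadamard's factorization theorem, we use four classical facts. We abbreviate "recursively enumerable" to r.e.

- **Stable tails** [16]. A symmetric $\alpha$-stable density with $\alpha<2$ is continuous, positive and asymptotic to $c|x|^{-1-\alpha}$ for some $c>0$.
- **Entire factors** [10, Ch. 8]. If a product of two cfs extends to an entire function, then so does each factor.
- **Davis–Putnam–Robinson–Matiyasevich** [12]. Every r.e. set $H\subseteq\mathbb N$ is *represented* by some $P\in\mathbb Z[k_0,\dots,k_d]$. That is, $N\in H$ if and only if $P(N,k_1,\dots,k_d)=0$ for some $k_1,\dots,k_d\in\mathbb N$.
- **Inseparable sets** [14]. There are disjoint r.e. sets $H_0,H_1$ such that no computable set contains $H_1$ and avoids $H_0$.

### 7.1 Proof of Proposition 2.2

(a) Let $f$ and $f_0$ be the densities of $\mathcal S_1$ and $\mathcal S_{h_0}$. Thus $f_0$ is $f$ stretched by $h_0^{1/\alpha}$. We claim that for every $\delta>0$ and all large $h_0$,
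$$f_0(x-y)\le e^{\delta(1+|y|)}f_0(x)$$
for all $x$ and $y$, with $y\ge0$ in the Lévy case.

In the symmetric case, $\log f(x)+(1+\alpha)\log(1+|x|)$ is continuous with finite limits at $\pm\infty$. Hence $\log f$ is uniformly continuous. For large $h_0$, $\log f_0$ then varies by at most $\delta$ on every unit interval, which proves the claim.

In the Lévy case, $f(x)=(2\pi)^{-1/2}x^{-3/2}e^{-1/(2x)}$ for $x>0$, and $f(x)=0$ otherwise. On $x>0$,
$$(\log f)'=\frac1{2x^2}-\frac3{2x}\ge-\frac98.$$
So $f_0(x-y)\le e^{9y/(8h_0^2)}f_0(x)$ for $y\ge0$, and the claim follows.

Put $r=p/(1-p)<1$ and choose $\delta$ with $r\int e^{\delta(1+|y|)}d\nu(y)\le1$. Then $f_0-r\,\nu*f_0\ge0$. Therefore
$$\frac1{1-p}\sum_{k\ge0}r^{2k}\,\nu^{*2k}*(f_0-r\,\nu*f_0)$$
is nonnegative and integrable. Its convolution with $\zeta=(1-p)(\delta_0+r\nu)$ telescopes to $f_0$. It is thus a probability density, which proves (N1). For the coin of Section 5, $h_0=2$ suffices because $\frac12e^{9/32}<1$.

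(b) A finitely supported law has an entire cf of order at most 1. If this cf had no zero, Hadamard's theorem would give $\chi(z)=e^{bz}$, and the law would be degenerate. So it has a zero $z_0$, which is not real by (N1). For large $|\operatorname{Im}z|$ the term of an extreme atom dominates $\chi(z)$, so all zeros lie in a horizontal strip. The ray through $z_0$ meets this strip in a bounded segment, which contains finitely many zeros.

The Bernoulli–Gaussian cf vanishes where $e^{-z^2/2}=-1/r$. Such points exist and satisfy $\operatorname{Re}(z^2)=2\log r\ne0$. Each ray therefore contains at most one. ∎

### 7.2 Proof of Theorem 3.3

Since $a\le1$ and $\alpha<2$, both $\sum|c_a|a$ and $\sum|c_a|a^\alpha$ are at most $\|F\|$. On bounded intervals $\lambda(t)=O(|t|)$. Hence $F\lambda$ converges locally uniformly and is continuous.

(a) Put $h'=h-h_0\sum_{c_a<0}|c_a|a^\alpha\ge0$. Since $\omega(at)=\exp(h_0a^\alpha\sigma(t)-\lambda(at))$,
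$$e^{h\sigma(t)+(F\lambda)(t)}=e^{h'\sigma(t)}\prod_{c_a>0}\chi(at)^{c_a}\prod_{c_a<0}\omega(at)^{|c_a|}.$$
The finite subproducts are cfs and the limit is continuous. So the limit is a cf.

(b) If $F\ge0$, the same argument applies to $\prod_a\chi(at)^{c_a}$. For the converse, define
$$\Phi_+(z)=\prod_{c_a>0}\chi(az)^{c_a},\qquad \Phi_-(z)=\prod_{c_a<0}\chi(az)^{|c_a|}.$$
On each disc $|\chi(az)-1|\le Ca$, so both products converge absolutely and locally uniformly. They are entire, they vanish only where a factor vanishes, and they are cfs on the real line.

Suppose $\varphi=e^{F\lambda}$ is a cf. Then $\varphi\Phi_-=\Phi_+$ on the real line. By the theorem on entire factors, $\varphi$ is entire, and the identity holds on $\mathbb C$.

If some $c_a<0$, then $\Phi_-(z_0/a)=0$, so $\Phi_+(z_0/a)=0$. Hence $\chi(a'z_0/a)=0$ for some $a'$ with $c_{a'}>0$. But $a'/a\ne1$ lies in a separating group, a contradiction. ∎

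### 7.3 Proof of Theorem 4.1

If $|A|^\alpha h=g$ with $h\ge0$, then $\psi_j=h_j\sigma$ satisfies (1).

Conversely, given a solution, put $u_j(y)=-e^{-\alpha y}\operatorname{Re}\psi_j(e^y)\ge0$. Since $\operatorname{Re}\psi_j$ is even, (1) gives
$$\sum_{j:A_{ij}\ne0}|A_{ij}|^\alpha\, u_j(y+\log|A_{ij}|)=g_i.$$
In particular $u_i\le g_i$. Average over $y\in[0,T]$, and let $T\to\infty$ along a sequence on which the average of each $u_j$ converges, say to $h_j$. Shifting a bounded function does not change this limit. Thus $|A|^\alpha h=g$ and $h\ge0$. ∎

### 7.4 Proof of Theorem 4.2

Draw an arc $i\to j$ of weight $A_{ij}$ whenever $i\ne j$ and $A_{ij}\ne0$. A walk $\pi$ has length $|\pi|$ and weight $\operatorname{wt}(\pi)$, the product of its arc weights. The empty walk has weight 1. Call a function $f$ *$s$-small* if on each bounded interval $|f(t)|\le C|t|^s$ for some $C$.

**Lemma 7.1.** Let $s>0$ and $\rho(|R|^s)<1$, and let $\eta_1,\dots,\eta_n$ be $s$-small. The system $\sum_j\psi_j(A_{ij}t)=\eta_i(t)$ has exactly one $s$-small solution, namely
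$$\psi_i(t)=\sum_{\pi\text{ from }i}(-1)^{|\pi|}\,\eta_{\operatorname{end}(\pi)}(\operatorname{wt}(\pi)\,t).$$
Ordered by length, the sum converges geometrically, uniformly on bounded intervals.

*Proof.* The sum of $|\operatorname{wt}(\pi)|^s$ over walks of length $k$ from $i$ is the $i$-th row sum of the matrix power $(|R|^s)^k$. This decays geometrically. In particular all walk weights are bounded, so the series converges as claimed and is $s$-small. Splitting off the first arc shows that it solves the system.

Let $\Delta$ be the difference of two $s$-small solutions. Substituting the equation $k$ times gives
$$\Delta_i(t)=(-1)^k\sum_{\pi\text{ from }i,\ |\pi|=k}\Delta_{\operatorname{end}(\pi)}(\operatorname{wt}(\pi)t).$$
This tends to zero by the same bound. ∎

**Lemma 7.2.** In any solution of a model, $\psi_i$ and $\lambda_i$ are $s$-small for $0<s<\min(\alpha,1)$. For $1<s<\alpha$, the same holds after centering $X_i$ and $Z_i$.

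*Proof.* We have $E|Y_i|^s<\infty$ for $s<\alpha$. By Fubini's theorem, the independent summands $X_i$ and $Z_i$ also have finite $s$-th moments. Now use $|e^{\mathrm iy}-1|\le2|y|^s$ for $s<1$, and $|e^{\mathrm iy}-1-\mathrm iy|\le2|y|^s$ for $1<s<2$. These give the bound near zero. Continuity gives it on the rest of any bounded interval. ∎

To prove the theorem, choose $s<\alpha$ so close to $\alpha$ that $\rho(|R|^s)<1$, with $s>1$ if $\alpha>1$. In the latter case $EY=0$, so $EX=-A^{-1}EZ$ and centering preserves (1). By the two lemmas, every solution equals the walk sum with $\eta_i=g_i\sigma-\lambda_i$. The iterates are its partial sums. ∎

### 7.5 Proof of Theorem 4.3

Let $H$ be the halting set, represented by $P\in\mathbb Z[k_0,\dots,k_d]$. For each $N$ we build a model that is consistent if and only if $N\notin H$. Its graph will depend only on $P$, which gives the bound $n_0$.

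**Weights.** Let $v$ be the denominator of $\alpha$. For distinct primes $q_*,q_0,\dots,q_d$, put
$$w=q_*^{-v},\qquad b_l=q_l^{-v},\qquad x_l=b_l^2.$$
Every arc weight will be a nonconstant monomial in $w,b_0,\dots,b_d$, so its $\alpha$-th power is rational. Distinct monomials are distinct numbers. We therefore drop the brackets and write series as formal power series, with $x^k=\prod_lx_l^{k_l}$ and $|k|=\sum_lk_l$.

Once the graph is fixed, take the primes large enough for (2) to hold. By (N2), only finitely many rationals $a>0$ satisfy $\chi(az_0)=0$. Take the primes larger than their numerators and denominators as well. The primes then generate a separating group. None of these choices depends on $N$.

**From walks to consistency.** Let $K$ be the set of noisy nodes and let $o\notin K$ be a distinguished node. Define
$$F_i=-\sum_{\pi\text{ from }i\text{ ending in }K}(-1)^{|\pi|}\operatorname{wt}(\pi).$$
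By (2), $\|F_i\|\le\sum_{m\ge0}\varepsilon^m\le2$. Set $h_o=0$, set $h_i=2h_0$ for every other node, and put $g=|A|^\alpha h$. This vector is rational, and it is positive because $o$ will have outgoing arcs.

The functions $h_i\sigma+F_i\lambda$ are $(\alpha/2)$-small and satisfy (1). By Lemmas 7.1 and 7.2 they are the only possible log-cfs of a solution. Theorem 3.3(a) shows that those with $i\ne o$ are log-cfs. By Theorem 3.3(b),
$$\text{the model is consistent}\iff F_o\ge0.\tag{3}$$

**Combs.** Fix an even $L\ge4$. A *comb* of type $\kappa\in\mathbb N^{d+1}$, with $|\kappa|\le L-2$, has a directed path from a *root* to a *tip*, called its *spine*.

- In an *even* comb the spine has $L$ arcs of weight $w$.
- In an *odd* comb it has $L-1$ arcs, the first of weight $w^2$ and the others of weight $w$.

For each $l$, exactly $\kappa_l$ interior spine nodes receive a *tooth*: a new leaf joined by arcs of weight $b_l$ in both directions. No node receives two teeth.

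A walk from root to tip follows the spine and makes any number of round trips on each tooth. Hence
$$\sum_{\pi:\ \text{root}\to\text{tip}}(-1)^{|\pi|}\operatorname{wt}(\pi)=\pm\,w^L\prod_l(1-x_l)^{-\kappa_l},\tag{4}$$
with sign $+$ for an even comb and $-$ for an odd comb.

In one variable $k$, the polynomial $j!\binom{k+j}{j}$ is monic of degree $j$ with integer coefficients. So every integer polynomial is an integer combination of the $\binom{k+j}{j}$, whose generating functions are $(1-x)^{-j-1}$. Applying this in each variable writes $\sum_{k\in\mathbb N^{d+1}}P(k)^2x^k$ as a finite sum of terms $\pm\prod_l(1-x_l)^{-\kappa_l}$, with repetitions.

The *bundle* of $P$ consists of one odd comb for each positive term and one even comb for each negative term, all with a common root. Take $L\ge d+2$ large enough for all these types.

Attach the bundle at $o$. Attach also an even comb of type $(0,1,\dots,1)$, and multiply the weight of its last spine arc by $x_0^N$. Make the tips noisy. By (4),
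$$F_o=w^LT_N,\qquad T_N=\sum_{k\in\mathbb N^{d+1}}\big(P(k)^2-\mathbf 1\{k_0=N\}\big)x^k.\tag{5}$$
A coefficient of $T_N$ is negative exactly when $k_0=N$ and $P(k)=0$. Thus $T_N\ge0$ if and only if $N\notin H$.

**Part (a).** Merge all tips into one noisy node. Tips have no outgoing arcs, so (5) is unchanged, and (3) proves the claim.

**Part (b).** Keep the tips distinct, and add the reverse of every spine arc with the same weight. This gives a symmetric weighted tree. Let $\Delta\ge2$ be its maximum degree, and put $M=\Delta^{L+3}$.

The reversed arcs create new walks, some with negative sign. To outweigh them, attach $M$ *padding branches* at $o$. Each is an undirected path of $L+1$ edges, one of weight $w^2$ and the others of weight $w$, ending in a noisy tip. To that tip attach $M$ noiseless leaves for each of the edge weights $w,b_0,\dots,b_d$. The graph is still a tree. The matrix is symmetric and, by (2), strictly diagonally dominant, so it is positive definite.

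Split each walk at its last visit to $o$. This gives $F_o=GE$, where $G$ counts closed walks at $o$, and $E$ is the signed contribution of walks that never return to $o$. Closed walks in a tree have even length, and every edge at $o$ has weight divisible by $w$. Hence $G=1+w^2G'$ with $G'\ge0$.

A walk counted by $E$ stays in one branch. It crosses each edge on the path to the tip an odd number of times, and each other edge an even number of times. Its weight therefore has the form $w^{L+2r}x^k$ with $r\ge0$. We have $r=0$ exactly when it lies in an original comb and crosses every spine edge once. These walks contribute $w^LT_N$.

Now fix $r\ge1$ and $k$, and compare the negative and positive walks of weight $w^{L+2r}x^k$.

- Negative walks lie in the original tree, because padding tips are at odd distance from $o$. Each step raises the total degree in $w,b_0,\dots,b_d$, so these walks have length at most $L+2r+2|k|$. Their number is at most $\Delta^{L+1+2r+2|k|}\le M^{r+|k|}$.
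- To form a positive walk, choose a padding branch and go straight to its tip. Then, in a fixed order, make $r-1$ round trips to $w$-leaves and $k_l$ round trips to $b_l$-leaves for each $l$. This gives $M\cdot M^{r-1+|k|}=M^{r+|k|}$ walks.

It follows that $E=w^L(T_N+w^2E')$ with $E'\ge0$. If $T_N\ge0$, then $F_o=GE\ge0$. Conversely, the part of $F_o$ of degree $L$ in $w$ is $w^LT_N$, so $F_o\ge0$ forces $T_N\ge0$. By (3), the model is consistent if and only if $N\notin H$.

In both parts the model is computable from $N$, so consistency is undecidable. ∎

### 7.6 Proof of Theorem 4.4

The three-point law $\zeta$ is admissible by Proposition 2.2, with $p=4/9$. We first describe the symmetric summands of a rapidly decaying sum of copies of it.

**Lemma 7.3.** Let $0<x\le1/6$, let $I\subseteq\mathbb N$, and let $\xi_k\sim\zeta$ be independent. Suppose $U$ and $U'$ are independent, $U$ is symmetric, and $U+U'\sim\sum_{k\in I}x^k\xi_k$. Then there is a partition $I=D_0\sqcup D_1$ with
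$$U\sim\sum_{k\in D_0}x^k\xi_k,\qquad U'\sim\sum_{k\in D_1}x^k\xi_k.$$

*Proof.* Both variables are bounded because their independent sum is. Translate them to variables $V,V'$ whose supports have minimum 0. Then $V+V'\sim\sum_{k\in I}x^k(\xi_k+1)$, which has support
$$C=\Big\{\sum_{k\in I}d_kx^k:\ d_k\in\{0,1,2\}\Big\}.$$
The supports of $V$ and $V'$ add up to $C$ and both contain 0, so both lie in $C$.

Since $4x/(1-x)<1$, expansions with digits in $\{0,\dots,4\}$ are unique. Thus $V$ and $V'$ have well-defined digits $v_k$ and $v_k'$, and the digits of their sum are $v_k+v_k'$. For every finite $I'\subseteq I$, independence gives the polynomial identity
$$E\Big[\prod_{k\in I'}y_k^{v_k}\Big]\,E\Big[\prod_{k\in I'}y_k^{v'_k}\Big]=\prod_{k\in I'}\frac{(2+y_k)(1+2y_k)}9.$$
By unique factorization, the $v_k$ are independent. Each has generating polynomial $1$, $(2+y)/3$, $(1+2y)/3$ or $(2+y)(1+2y)/9$.

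Let $m_k$ be the largest value of $v_k$. Symmetry of $U$ gives $V\sim\sum_k(m_k-v_k)x^k$, so $v_k\sim m_k-v_k$. This excludes the two middle cases. Let $D_0$ be the set of indices in the last case. Symmetry fixes the translation, giving the stated law of $U$. Dividing cfs gives the law of $U'$. ∎

**Construction.** Let $H_0,H_1$ be disjoint r.e. sets, represented by polynomials $P_0,P_1$ in the same variables. Fix $N\in\mathbb N$ and let $I$ be either $\mathbb N$ or $\{0\}$. We use the weights and combs of Section 7.5.

Start with five nodes $c,u_0,u_1,o_0,o_1$, of which only $c$ is noisy. For $j=0,1$, add the following, with new interior nodes each time.

1. An odd comb with root $u_j$ and tip $c$. Its type is $(1,0,\dots,0)$ if $I=\mathbb N$, and $(0,\dots,0)$ if $I=\{0\}$.
2. The bundle of $P_j$, with root $o_j$ and all tips at $c$. Multiply the last spine arc of each of its combs by $w^L$.
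3. An odd comb of type $(0,1,\dots,1)$ with root $o_j$ and tip $u_j$. Multiply its last spine arc by $x_0^N$.

Choose the primes so that they generate a separating group, $x_0\le1/6$, and the arcs added so far satisfy (2) with $\varepsilon=1/2$. Require also $w^{\alpha/2},x_0^{\alpha/2}\le1/2$. Finally add two entries:
$$A_{u_0u_1}=1,\qquad A_{u_1u_0}=-1.$$
Set $h_i=0$ at $u_0,u_1,o_0,o_1$, set $h_i=2h_0$ elsewhere, and let $g=|A|^\alpha h$. This vector is positive and rational.

Ordering the strongly connected components makes $A$ block triangular, with diagonal blocks of the forms
$$(1),\qquad\begin{pmatrix}1&b_l\\ b_l&1\end{pmatrix},\qquad\begin{pmatrix}1&1\\-1&1\end{pmatrix}.$$
Hence $A$ is invertible and $\rho(|R|^\alpha)=\rho(R)=1$.

**The candidates.** Given a partition $I=D_0\sqcup D_1$, put $F_c=-1$ and $F_{u_j}=w^L\sum_{k\in D_j}x_0^k$. For every other node put
$$F_i=\sum_\pi(-1)^{|\pi|}\operatorname{wt}(\pi)\,F_{\operatorname{end}(\pi)},$$
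summing over walks from $i$ that end on first reaching $\{c,u_0,u_1\}$. The three terminal series have norm at most 1, so $\|F_i\|\le2$ for all $i$.

The functions $h_i\sigma+F_i\lambda$ satisfy (1). For rows $u_0$ and $u_1$ this follows from (4) and the evenness of $\lambda$. Row $c$ is immediate, and the remaining rows follow by splitting off the first arc.

**Every solution is a candidate.** Let $J$ consist of $c$ together with the interior nodes and teeth added in step 1. The rows in $J$ involve only sources in $J$. By Lemmas 7.1 and 7.2, every solution has $\psi_i=h_i\sigma+F_i\lambda$ on $J$. These functions do not depend on the partition.

Substituting them into rows $u_0$ and $u_1$ gives
$$\psi_{u_0}(t)+\psi_{u_1}(t)=\sum_{k\in I}\lambda(w^Lx_0^kt)=\psi_{u_0}(-t)+\psi_{u_1}(t).$$
So $X_{u_0}$ is symmetric. Lemma 7.3, after scaling by $w^L$, gives a partition with $\psi_{u_j}=F_{u_j}\lambda$.

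The difference between the solution and this partition's candidate vanishes on $J\cup\{u_0,u_1\}$. On the remaining nodes it is an $(\alpha/2)$-small solution of a homogeneous system satisfying (2). By Lemma 7.1 it vanishes there too.

**Which candidates are solutions.** By Theorem 3.3, only the nodes $o_0,o_1$ can fail to give cfs. Formula (4) gives
$$F_{o_j}=w^{2L}\sum_{k\in\mathbb N^{d+1}}\big(P_j(k)^2-\mathbf 1\{k_0\in N+D_j\}\big)x^k.$$
By Theorem 3.3(b), the solutions correspond exactly to the partitions satisfying
$$(N+D_0)\cap H_0=\varnothing\qquad\text{and}\qquad(N+D_1)\cap H_1=\varnothing.\tag{6}$$
Such a partition exists because $H_0$ and $H_1$ are disjoint. Number the nodes so that $X_1=X_{u_0}$.

**Part (a).** Take $I=\mathbb N$ and $N=0$. Then (6) says that $D_0$ contains $H_1$ and avoids $H_0$. Moreover $|X_1|\le w^L/(1-x_0)\le1$ and
$$\operatorname{Var}X_1=\frac49\,w^{2L}\sum_{k\in D_0}x_0^{2k}.$$
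In the last sum, the terms after position $k$ total at most $x_0^{2k}/35$. Thus $O(k+1)$ bits of the variance determine $D_0\cap[0,k]$, digit by digit, in time polynomial in $k$.

Choose $H_0,H_1$ inseparable. Then no allowed $D_0$ is computable, so the variance is noncomputable. The cf $\varphi_1$ satisfies
$$\left|\frac{2(1-\varphi_1(t))}{t^2}-\operatorname{Var}X_1\right|\le \frac{t^2}{12}.$$
So no algorithm approximates $\varphi_1$ to arbitrary accuracy at all rational arguments.

**Part (b).** We may assume $T$ is nondecreasing. By diagonalization, there is a computable set $D$ such that no algorithm decides $k\in D$ within $T(k^2)+2^k$ steps for all large $k$. Take $I=\mathbb N$, $N=0$, $H_1=D$ and $H_0=\mathbb N\setminus D$. Then (6) forces $D_0=D$, so the solution is unique.

Computing $m$ bits of the variance in $T(m)$ steps would decide $k\in D$ in $T(Ck)+k^{O(1)}$ steps, for a constant $C$. For large $k$ this is at most $T(k^2)+2^k$, a contradiction.

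**Part (c).** Take $I=\{0\}$ and inseparable $H_0,H_1$, and let $N$ vary. The graph and $\tau=w^L$ do not depend on $N$. Every solution has $X_1=0$ or $X_1\sim\tau\xi$. By (6), the first alternative is forced when $N\in H_0$, and the second when $N\in H_1$. An algorithm that always named a valid alternative would compute a set containing $H_1$ and avoiding $H_0$. No such computable set exists. ∎
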